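# Almost Sure Safe Consensus below the Noise Floor with Event-Triggered Gaussian Process Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $N$ scalar agents with an unknown drift, Dai et al. showed that event-triggered Gaussian process learning achieves average consensus with high probability, up to an error proportional to $N\sigma/c$. Here $\sigma$ is the noise level of the training data and $c$ is the control gain. We keep their controller, regression model and exact state measurements, and change only the sampling times. For every fixed gain and every initial state in the interior of the domain, a decentralized trigger keeps all agents in a prescribed funnel with probability one and without Zeno behavior. This yields any accuracy $\epsilon>0$ from finitely many samples, or exact exponential consensus from infinitely many. If the prior has Hölder continuous derivatives and the agents share a clock, then $O(\epsilon^{-2/3})$ samples per agent suffice in probability as $\epsilon\to0$, whereas certificates based on the posterior variance need order $\epsilon^{-2}$. The exponent $2/3$ is optimal among triggers that share our initial phase and afterwards sample only near the consensus value.

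## I. Introduction

Consensus protocols for agents with partly unknown dynamics need a model of the missing part. Gaussian process (GP) regression can supply such a model during operation. Since its cost grows with the data set, event triggers are used to decide which measurements to take.

Existing GP triggers typically monitor a confidence bound built from the posterior variance. For a single system, Umlauft and Hirche [2] obtain asymptotic stability from noise-free data, but only a noise-dependent ultimate bound from noisy data. Extensions to cooperative learning [3] and networked control with delays [4] also give positive error bounds with high probability. High-probability safety is obtained in [5] by adding barrier and excitation filters to the controller. Arbitrary tracking accuracy from noisy data is achieved in [6], through episodic learning that reduces the posterior variance, again with a positive failure probability.

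The closest work is that of Dai, Yang, Xu, Liu, Hattab and Hirche [1]. Their Theorem 1 bounds the ultimate average consensus error by
$$\epsilon=4N\sqrt{\beta}\,\sigma/c\qquad\text{with probability at least }1-N\delta, \tag{1}$$
where $\beta$ is a confidence parameter that diverges as $\delta\to0$. For given sensors and confidence, reducing this bound requires a larger gain.

In this paper, we show that their controller attains every $\epsilon\ge0$ with probability one, at any fixed gain, if the trigger is changed (Theorem 1). Invariance of the state domain and absence of Zeno behavior are part of the conclusion. Under a mild additional smoothness assumption and a common clock, we then show that order $(\sigma/(c\epsilon))^{2/3}$ samples per agent suffice in probability for a fixed network (Theorem 2). This is the cube root of what a variance certificate requires. A matching lower bound holds for a class of triggers containing ours.

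Several ideas are borrowed. Prescribed error funnels come from [7], where they are enforced by the feedback gain. Bounding the number of control failures by the mistakes of a learner is an established principle in adaptive control [8], [9]. We implement it with an identity for kernel ridge regression [10]. The exponent $2/3$ comes from the unusually small values of a random walk, studied by Chung and Erdős [11].

## II. Problem Setting and Preliminaries

Consider $N\ge2$ agents
$$\dot x_i=h(x_i)+f(x_i)+g(x_i)u_i,\qquad i=1,\dots,N,$$
with states in a compact interval $\mathbb X$. The functions $h,g$ are known, $f$ is unknown, and the states are measured exactly. The agents communicate over a fixed connected undirected graph with neighbor sets $\mathcal N_i$, Laplacian $\mathcal L$ and algebraic connectivity $\lambda_2$.

**Assumption 1.** The function $g$ has no zero in $\mathbb X$. The initial states are deterministic and have distance at least $R_0>0$ from the boundary of $\mathbb X$.

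The margin $R_0$ may be arbitrarily small. It replaces the requirement in [1, Remark 6] that trajectories stay in $\mathbb X$.

**Definition 1.** Let $x^*=N^{-1}\sum_i x_i(0)$. The system achieves *$\epsilon$-average consensus* if $\limsup_{t\to\infty}\|\boldsymbol x(t)-\mathbf 1x^*\|\le\epsilon$.

We use the controller of [1], with arbitrary gains $c,\bar c>0$:
$$u_i=-\frac{h(x_i)+\mu_i(x_i)+cr_i-\dot{\bar x}_i}{g(x_i)},\qquad \dot{\bar{\boldsymbol x}}=-\bar c\mathcal L\bar{\boldsymbol x},\qquad \bar{\boldsymbol x}(0)=\boldsymbol x(0). \tag{2}$$
Here $\mu_i$ is the current GP posterior mean of agent $i$, and
$$\tilde{\boldsymbol x}=\boldsymbol x-\bar{\boldsymbol x},\qquad \boldsymbol r=B\tilde{\boldsymbol x},\qquad B=\mathcal L+I.$$
With $e_i=f-\mu_i$, the closed loop is
$$\dot{\tilde x}_i=-cr_i+e_i(x_i),\qquad \tilde x_i(0)=0. \tag{3}$$

Each $\bar x_i(t)$ stays in the convex hull of the initial states, and $\bar{\boldsymbol x}(t)\to\mathbf 1x^*$ at the exponential rate $\bar c\lambda_2$. For every vector $\boldsymbol v$,
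$$\|\boldsymbol v\|_\infty\le\|B\boldsymbol v\|_\infty\le(2N-1)\|\boldsymbol v\|_\infty, \tag{4}$$
where the first inequality follows by inspecting a coordinate of largest modulus.

**Assumption 2.** An agent may take a sample at any time. The $k$-th sample of agent $i$ consists of its current state $x_i^{(k)}$ and $y_i^{(k)}=f(x_i^{(k)})+w_i^{(k)}$. The variables $w_i^{(k)}$ are i.i.d. Gaussian with mean zero and variance $\sigma^2>0$, and are independent of $f$.

Data sets start empty, and every sample is kept. If two rules fire at the same instant on one agent, a single sample serves both. We write $M_i\le\infty$ for the total number of samples of agent $i$. A rule is *causal* if its decisions use no measurement that has not yet been taken.

## III. Event-Triggered Online Learning without a Noise Floor

### A. Gaussian Process Regression

**Assumption 3.** The function $f$ is drawn from $\mathcal{GP}(0,\kappa)$, where $\kappa$ is stationary and Lipschitz with $\kappa(0)>0$. Almost surely, $f$ is Lipschitz on $\mathbb X$.

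These are the hypotheses used in Assumption 3 and Lemma 1 of [1]. Here no Lipschitz constant needs to be known.

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $\kappa$ on $\mathbb X$, and let $\phi(x)=\kappa(\cdot,x)$. A centered Gaussian element of a separable Banach space lies almost surely in the closure of its RKHS [12, Lemma 5.1]. Hence, almost surely, $f$ is a uniform limit of elements of $\mathcal H$. Also $f(x^*)\ne0$ almost surely.

All proofs fix such an $f$ and take probabilities over the noise. This avoids treating the GP posterior as a conditional law, which would be unjustified because the sampling locations depend on $f$ through the trajectory.

Fix an agent and drop its index. Let $\mathcal F_k$ be generated by its first $k$ noise variables and all noise variables of the other agents. Under causal rules, $\mathcal F_k$ determines whether sample $k+1$ is taken, its location, and the closed loop up to that time. The variable $w^{(k+1)}$ is independent of $\mathcal F_k$.

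Put $\phi_k=\phi(x^{(k)})$ and
$$A_k=\sigma^2I+\sum_{j\le k}\phi_j\otimes\phi_j,\qquad \|\omega\|_k^2=\langle\omega,A_k\omega\rangle=\sigma^2\|\omega\|_{\mathcal H}^2+\sum_{j\le k}\omega(x^{(j)})^2 .$$
The posterior mean is $\mu^{(k)}=A_k^{-1}\sum_{j\le k}y^{(j)}\phi_j$. The posterior variance at $z$ is $\sigma^2/P_k(z)$, where
$$P_k(z)=\langle\phi(z),A_k^{-1}\phi(z)\rangle^{-1}\le k+\sigma^2/\kappa(0), \tag{5}$$
because $\|A_k\|\le\sigma^2+k\kappa(0)$.

Let $e^{(k)}=f-\mu^{(k)}$, and let $\Delta_k=e^{(k-1)}(x^{(k)})$ be the prediction error just before sample $k$. The usual rank-one update reads
$$e^{(k)}(z)=e^{(k-1)}(z)-a_k\langle\phi(z),A_{k-1}^{-1}\phi_k\rangle\,(\Delta_k+w^{(k)}), \tag{6}$$
where $a_k=(1+\langle\phi_k,A_{k-1}^{-1}\phi_k\rangle)^{-1}\in[a,1]$ and $a=\sigma^2/(\sigma^2+\kappa(0))$.

In place of a uniform error bound, we use a cumulative one.

**Lemma 1.** Let $\psi\in\mathcal H$, let $\mathcal W\subset\mathcal H$ be a finite-dimensional subspace, and set
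$$\chi(x)=(f(x)-\psi(x))^2+\operatorname{dist}(\phi(x),\mathcal W)^2 .$$
Every bounded $(\mathcal F_k)$-stopping time $T\le M$ satisfies
$$\mathbb E\Big[\|\psi-\mu^{(T)}\|_T^2+a\sum_{k\le T}\Delta_k^2\Big]\le\sigma^2\|\psi\|_{\mathcal H}^2+\sigma^2\dim\mathcal W\,\log\Big(1+\frac{\kappa(0)\mathbb ET}{\sigma^2}\Big)+\mathbb E\sum_{k\le T}\chi(x^{(k)}).$$

*Proof.* The quadratic $Q_k(\omega)=\sigma^2\|\omega\|_{\mathcal H}^2+\sum_{j\le k}(y^{(j)}-\omega(x^{(j)}))^2$ equals $\min Q_k+\|\omega-\mu^{(k)}\|_k^2$. Minimizing $Q_{k-1}(\omega)+(y^{(k)}-\omega(x^{(k)}))^2$ gives
$$\min Q_k=\min Q_{k-1}+a_k(\Delta_k+w^{(k)})^2,$$
which is the identity of [10]. Therefore
$$\|\psi-\mu^{(T)}\|_T^2+\sum_{k\le T}a_k(\Delta_k+w^{(k)})^2=\sigma^2\|\psi\|_{\mathcal H}^2+\sum_{k\le T}\big((f-\psi)(x^{(k)})+w^{(k)}\big)^2 .$$
All terms are integrable, since $|\Delta_k|$ grows at most linearly in the earlier noise variables. The event $\{k\le T\}$ and the variables $a_k,\Delta_k,x^{(k)}$ are $\mathcal F_{k-1}$-measurable. Thus the cross terms have mean zero, and the squared noise terms contribute $\sigma^2\mathbb E\sum_{k\le T}(1-a_k)$ to the right side.

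If $G$ is the Gram matrix of $\phi_1,\dots,\phi_T$, then
$$\sum_{k\le T}(1-a_k)\le-\sum_{k\le T}\log a_k=\log\det(I+G/\sigma^2).$$
As in [13], split $G=G_1+G_2$ by projecting the features onto $\mathcal W$ and $\mathcal W^\perp$. Concavity of $\log\det$ bounds the last expression by
$$\log\det(I+G_1/\sigma^2)+\frac{\operatorname{tr}G_2}{\sigma^2}\le\dim\mathcal W\,\log\Big(1+\frac{\kappa(0)T}{\sigma^2}\Big)+\frac1{\sigma^2}\sum_{k\le T}\operatorname{dist}(\phi_k,\mathcal W)^2 .$$
Jensen's inequality completes the proof. ∎

### B. Decentralized Event-Triggered Learning

A *funnel* is a continuous, piecewise $C^1$ function $R:[0,\infty)\to(0,R_0]$ with $-cR/2\le\dot R\le0$. Its limit is denoted by $R(\infty)$.

After $j\ge0$ funnel events, agent $i$ has its next funnel event, and takes a sample, at the first time when
$$|x_i(t)-\bar x_i(t)|=q_{i,j}R(t),\qquad q_{i,j}=1-\frac1{4|\mathcal N_i|+2+j}. \tag{7}$$

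**Remark 1.** Given $R$, the trigger uses only the agent's two states, its degree and a counter. Raising the threshold after each event leaves room for another sample when a measurement happens to be misleading.

**Property 1.** Before any accumulation time of events, $|\tilde x_i|<R$ and $x_i\in\mathbb X$ for all $i$. If sample $k$ of an agent is a funnel event at time $t$, then $|\Delta_k|\ge cR(t)/4$. Both statements remain true when additional samples are taken.

*Proof.* Between events, (3) is a Lipschitz differential equation. The first statement follows from continuity, $q_{i,j}<1$ and Assumption 1.

For the second, write $q=q_{i,j}$ and suppose by symmetry that $\tilde x_i(t)=qR(t)$. The threshold is reached from below, so the left derivative of $\tilde x_i$ is at least $-qcR/2$. All neighbors have errors below $R$, so $r_i\ge qR-|\mathcal N_i|(1-q)R$. By (3),
$$\Delta_k\ge cR\Big(\frac12-(1-q)\big(|\mathcal N_i|+\tfrac12\big)\Big)\ge\frac{cR}4 .\qquad∎$$

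**Property 2.** Under any causal rule, almost surely $e^{(k)}(x^*)\neq0$ for every finite $k\le M$.

*Proof.* This holds for $k=0$. Given $\mathcal F_{k-1}$, the update (6) either leaves the value at $x^*$ unchanged or gives it a Gaussian density. ∎

### C. Consensus Performance Analysis

**Theorem 1.** Let Assumptions 1–3 hold, let $c,\bar c>0$, and let $R$ be any funnel. Let every agent use the controller (2) and the trigger (7). Each agent may take up to $S$ further samples by a causal rule, where $S<\infty$ is deterministic. Then, with probability one:

a) Every bounded time interval contains finitely many events. For all $i$ and $t\ge0$, we have $x_i(t)\in\mathbb X$ and $|\tilde x_i(t)|<R(t)$.

b) For all $t\ge0$,
$$\|\boldsymbol x(t)-\mathbf 1x^*\|\le\sqrt N R(t)+e^{-\bar c\lambda_2t}\|\boldsymbol x(0)-\mathbf 1x^*\|.$$

c) If $R(\infty)>0$, then every $M_i$ is finite.

In particular, $R\equiv\min\{R_0,\epsilon/\sqrt N\}$ gives $\epsilon$-average consensus from finite data for any $\epsilon>0$. The choice $R(t)=R_0e^{-ct/2}$ gives exact average consensus at an exponential rate.

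*Proof.* Consider the closed loop up to the first accumulation time of events, which may be infinite. Fix an agent and $t\in(0,\infty]$ with $R(t)>0$, and put $\zeta=ac^2R(t)^2/32$. Since $f$ is a uniform limit of elements of $\mathcal H$ and $\phi(\mathbb X)$ is compact, we can choose $\psi$ and $\mathcal W$ with $\chi\le\zeta$ on $\mathbb X$.

Let $T$ be the minimum of an integer $k$ and the number of samples taken up to time $t$. Property 1 gives $a\sum_{j\le T}\Delta_j^2\ge2\zeta(T-S)$. By Lemma 1,
$$\zeta\,\mathbb ET\le2\zeta S+\sigma^2\|\psi\|_{\mathcal H}^2+\sigma^2\dim\mathcal W\,\log\big(1+\kappa(0)\mathbb ET/\sigma^2\big).$$
This bounds $\mathbb ET$ independently of $k$. Hence, given $f$, the number of samples up to time $t$ has finite expectation.

Applying this to all agents and all integers $t$ excludes a finite accumulation time, and a) follows from Property 1. The triangle inequality gives b). Taking $t=\infty$ gives c). ∎

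**Remark 2.** Exact consensus cannot be obtained from finite data with the controller (2). If $M_i<\infty$ and $\boldsymbol x\to\mathbf 1x^*$, then (3) forces the final model to satisfy $e_i(x^*)=0$. By Property 2, this has probability zero under every causal trigger.

**Remark 3.** The proof of Theorem 1 applies to every fixed Lipschitz function in the uniform closure of $\mathcal H$. For the squared exponential kernel this includes all Lipschitz functions, whatever the hyperparameters.

## IV. Data Efficiency

### A. Sampling Schedule

A constant prediction error $c\theta$ on all agents produces a steady-state error $\theta$ on each. Certifying a prediction error of this size through the posterior standard deviation requires order $(\sigma/(c\theta))^2$ samples, by (5), wherever they are placed.

The actual error becomes small much earlier. After $k$ samples near $x^*$, it resembles the mean of $k$ noise variables. This mean lies within $c\theta$ of zero with probability of order $c\theta\sqrt k/\sigma$, and these probabilities add up to order one at $k\approx(\sigma/(c\theta))^{2/3}$. An agent can recognize such a moment from $r_i$ and stop sampling.

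Two obstacles separate this heuristic from a proof. The slope of $e_i$ may exceed $c$ and destabilize the loop. Moreover, later updates by other agents move $x_i$ and can spoil a favorable stop. We address the first with a short calibration and the second by letting the agents take turns.

**Assumption 4.** For a known $\alpha\in(0,1]$, the map $\phi:\mathbb X\to\mathcal H$ and almost every sample $f$ have $\alpha$-Hölder first derivatives.

This holds for the squared exponential kernel with $\alpha=1$, and for every Matérn kernel of smoothness greater than one with some $\alpha>0$.

For a target accuracy $\epsilon$, set
$$\theta=\frac{\epsilon}{\sqrt N},\qquad n=\Big\lceil\Big(\frac{\sigma}{c\theta}\Big)^{2/3}\Big\rceil,\qquad m=\lceil n^{1-\alpha/4}\rceil,\qquad \ell=m^{-1/(2+2\alpha)},$$
$$\rho=n^{-1/2+\alpha/6},\qquad\tau=\log^2n,\qquad K=\lceil6/\alpha\rceil+1,\qquad J=\lceil n\tau\rceil .$$

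The funnel equals $R_0$ on $[0,\tau]$. It then follows $\dot R=-cR/2$ down to $\rho$ and stays there until $t_e=(KNJ+2)\tau$. Finally, it decays in the same way to $\theta$ and remains constant. We take $\epsilon$ small enough that $\theta<\rho<\ell/8$, $4e^{c/2}\ell\le R_0$ and $R(2\tau-1)=\rho$.

Besides (7), agent $i$ follows three rules.

- **(S1)** Once $|\tilde x_i|\ge2\ell$ has occurred at some time $t\ge\tau$, it samples when $|\tilde x_i|$ first drops to each of the values $(2-j/m)\ell$, $j=1,\dots,m$.
- **(S2)** It samples at the times $2\tau-j/m$, $j=0,\dots,m$.
- **(S3)** The check times $3\tau,4\tau,\dots,t_e$ are divided into $KN$ consecutive *turns* of $J$ checks, assigned cyclically to the agents. During its own turn, agent $i$ samples at a check if $|r_i|>\theta/4$. Otherwise the check is *quiet*, and the agent skips the rest of that turn.

Rule (S3) needs $N$, the agent's index and a common clock. It requires no extra communication, because (2) already computes $r_i$.

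### B. Sample Complexity Analysis

**Theorem 2.** Let Assumptions 1–4 hold, and fix the graph, the initial state and the gains $c,\bar c>0$.

a) Almost surely, the trigger (7) with (S1)–(S3) keeps all states in $\mathbb X$, takes finitely many samples and achieves $\epsilon$-average consensus. For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta,N,\alpha$, such that
$$\liminf_{\epsilon\to0}\ \Pr\Big\{\max_iM_i\le C_\delta\Big(\frac{\sigma}{c\epsilon}\Big)^{2/3}\Big\}\ge1-\delta .$$

b) Keep this trigger on $[0,2\tau]$. Afterwards use any causal rule under which each agent $i$ samples only when $|\tilde x_i|\le\rho$. The rule may be centralized and may depend on $f$. Then, for every $i$ and $\lambda>0$,
$$\limsup_{\epsilon\to0}\ \Pr\{\epsilon\text{-average consensus and }M_i\le\lambda n\}\le C_0(N\lambda)^{3/2},$$
where $C_0$ is an absolute constant.

Part b) includes the trigger of part a), whose sample count therefore has exact order $\epsilon^{-2/3}$ in probability. The proof treats the calibration in Lemma 2, the model updates in Lemma 3 and the network in Lemma 4. A random walk estimate, Lemma 5, is proved in the Appendix.

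Applying [12, Lemma 5.1] in $C^1(\mathbb X)$, we may assume that the fixed $f$ lies in the $C^1$-closure of $\mathcal H$. It suffices to prove both limits for each such $f$, since Fatou's lemma then integrates them over the prior.

Fix a sample budget $\nu n$ with $\nu>0$. Constants $C$ and the symbols $O,o$ denote deterministic bounds as $\epsilon\to0$. They may depend on $f$, $\nu$ and the system. With $\eta=n^{-\alpha/48}$, the parameter choices give
$$\begin{gathered}\sqrt m\log n=o(\sqrt n),\qquad m^{-1/2}\log n=o(\rho),\qquad \rho=o(\ell),\qquad\rho^{1+\alpha}\le n^{-1/2},\\ \ell^\alpha\le n^{-3\alpha/16},\qquad \rho\ell^\alpha\le\eta n^{-1/2},\qquad n^{-3/2}\le c\theta/\sigma=(1+o(1))n^{-3/2}.\end{gathered}\tag{8}$$
For $t\ge\tau$, both $\bar{\boldsymbol x}-\mathbf 1x^*$ and $\dot{\bar{\boldsymbol x}}$ are smaller than every power of $1/n$. Thus all samples taken from time $2\tau-1$ on lie in
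$$\mathbb I=[x^*-2\rho,\,x^*+2\rho].$$

Choose $\psi\in\mathcal H$ close to $f$ in $C^1$, with $\psi(x^*)=f(x^*)$ and $\psi'(x^*)=f'(x^*)$. Exact matching is possible because the range of $\omega\mapsto(\omega(x^*),\omega'(x^*))$ is a closed subspace of $\mathbb R^2$, on which this map has a bounded right inverse. Let $\mathcal W$ be spanned by $\phi(x^*)$, $\phi'(x^*)$ and a fine finite net of the compact set $\phi'(\mathbb X)$. If both approximations are fine enough, integration from $x^*$ gives
$$\chi(x)\le\min\Big\{\frac{ac^2}{128}|x-x^*|^2,\ C|x-x^*|^{2+2\alpha}\Big\}\qquad(x\in\mathbb X). \tag{9}$$
Neither $\psi$ nor $\mathcal W$ depends on $\epsilon$.

Let $k_c$ be the number of samples an agent takes strictly before $2\tau$. Call its index $k$ *regular* if it has completed (S1) before $2\tau$ and
$$k_c\le3m,\qquad k_c\le k\le\min\{M,\nu n\},\qquad\|\psi-\mu^{(k)}\|_k\le\log n .$$
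Regularity of $k$ is an $\mathcal F_k$-measurable event.

**Lemma 2.** Under any rule allowed in Theorem 2b), with probability tending to one, every agent has $k_c\le3m$ and all its indices $k_c\le k\le\min\{M,\nu n\}$ are regular.

*Proof.* On $[0,\tau]$, the system coincides with the one that uses only (7) with $R\equiv R_0$. That system does not depend on $\epsilon$, and its expected number of samples is finite by the proof of Theorem 1. Let $e_i^\infty$ be its final prediction error. Then $e_i=e_i^\infty$ at time $\tau$ with probability tending to one.

Define $t'$ by $R(t')=4\ell$, so that $t'\ge\tau+1$. If $|\tilde x_i|<2\ell$ throughout $[\tau,t']$, agent $i$ takes no sample there, since all thresholds in (7) are at least $R/2$. On $[t'-1,t']$ we have $\|\tilde{\boldsymbol x}\|_\infty\le C\ell$. When $e_i=e_i^\infty$, integrating (3) over this interval yields
$$|e_i^\infty(x^*)|\le C\big(1+\operatorname{Lip}(e_i^\infty)\big)\ell .$$
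By Property 2, the probability of this event tends to zero. So (S1) starts with probability tending to one. Once started, it finishes by time $2\tau-1$, because then $|\tilde x_i|<\rho<\ell$.

Now let $T$ be the minimum of $M$, $\lfloor\nu n\rfloor$ and the first $k$ with $\|\psi-\mu^{(k)}\|_k>\log n$. We bound $\sum_{k\le T}\chi(x^{(k)})$ using (9).

- Samples up to time $\tau$ contribute at most $C$ in expectation.
- A funnel event in $(\tau,2\tau)$ has $|x^{(k)}-x^*|\le2R$. By Property 1, it contributes at most $a\Delta_k^2/2$.
- Samples from (S1) contribute at most $Cm\ell^{2+2\alpha}=C$.
- All other samples lie in $\mathbb I$ and contribute at most $Cn\rho^{2+2\alpha}\le C$.

Lemma 1 therefore gives
$$\mathbb E\Big[\|\psi-\mu^{(T)}\|_T^2+\frac a2\sum_{k\le T}\Delta_k^2\Big]\le C\log n .$$
With probability at least $1-C/\log n$, the bracket is at most $\log^2n$. In that case $T=\min\{M,\lfloor\nu n\rfloor\}$. By Property 1, at most $C\rho^{-2}\log^2n=o(m)$ of the first $T$ samples are funnel events before $2\tau$. Hence at most $3m$ of the first $T$ samples precede $2\tau$. Since $3m<\lfloor\nu n\rfloor$ for large $n$, this proves $k_c\le3m$. A union bound over the agents finishes the proof. ∎

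**Lemma 3.** Let $k$ be regular and $z\in\mathbb I$, and write $P_k=P_k(z)$. Then
$$\sup_{\mathbb I}|(e^{(k)})'|\le b:=C\ell^\alpha\log n=o(n^{-\alpha/6}),\qquad\sup_{\mathbb I}|e^{(k)}|=o(\rho), \tag{10}$$
$$m/C\le P_k\le Cn,\qquad|e^{(k)}(z)|\le CP_k^{-1/2}\log n. \tag{11}$$
If sample $k+1$ is taken, then $P_{k+1}-P_k=1+O(\eta)$ and
$$P_{k+1}e^{(k+1)}(z)=P_ke^{(k)}(z)+D-\gamma w^{(k+1)}, \tag{12}$$
where $D,\gamma$ are determined by $\mathcal F_k$ and $z$, with $\gamma=1+O(\eta)$ and $|D|\le C\eta P_k^{-1/2}\log n$.

*Proof.* Let $\omega\in\mathcal H$ with $\|\omega\|_k\le1$. Among the $m$ samples of (S1) there is a location $z_1$ with $|\omega(z_1)|\le m^{-1/2}$. Among the first $m$ samples of (S2) there is a location $z_2$ with the same property. Both lie within $3\ell$ of $x^*$, and $|z_1-z_2|\ge\ell/4$.

By the mean value theorem, $|\omega'|\le8/(\ell\sqrt m)=8\ell^\alpha$ at some point between them. Since $\|\omega\|_{\mathcal H}\le1/\sigma$, Assumption 4 bounds the Hölder constant of $\omega'$ by $C$. Consequently,
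$$\sup_{\mathbb I}|\omega'|\le C\ell^\alpha,\qquad\sup_{\mathbb I}|\omega|\le m^{-1/2}+C\rho\ell^\alpha\le Cm^{-1/2}. \tag{13}$$

On $\mathbb I$, we have $|f'-\psi'|\le C\rho^\alpha$ and $|f-\psi|\le C\rho^{1+\alpha}\le Cn^{-1/2}$. Applying (13) to $(\psi-\mu^{(k)})/\log n$ and using (8) gives (10).

The norm dual to $\|\cdot\|_k$ is $\|\omega\|_*=\langle\omega,A_k^{-1}\omega\rangle^{1/2}$, and $\|\phi(z)\|_*=P_k^{-1/2}$. Thus (13) and (5) give the bounds on $P_k$. Moreover, $|(\psi-\mu^{(k)})(z)|\le P_k^{-1/2}\log n$, which proves (11).

The next sample lies in $\mathbb I$, so (13) and (8) give
$$\|\phi_{k+1}-\phi(z)\|_*\le C\rho\ell^\alpha\le C\eta P_k^{-1/2}.$$
Hence $s=\langle\phi(z),A_k^{-1}\phi_{k+1}\rangle$ and $v=\|\phi_{k+1}\|_*^2$ are both $(1+O(\eta))/P_k$. The Sherman–Morrison formula $P_{k+1}^{-1}=P_k^{-1}-s^2/(1+v)$ yields
$$P_{k+1}-P_k=\frac{P_k^2s^2}{1+v-P_ks^2},\qquad\gamma:=\frac{P_{k+1}s}{1+v}=\frac{P_ks}{1+v-P_ks^2}.$$
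Both quantities are $1+O(\eta)$. Multiplying the update (6) by $P_{k+1}$ gives (12) with
$$D=(P_{k+1}-P_k-\gamma)\,e^{(k)}(z)-\gamma\big(\Delta_{k+1}-e^{(k)}(z)\big).$$
The first term is bounded using (11). The second is at most $C\rho b\le C\eta n^{-1/2}\log n$ in modulus. ∎

**Lemma 4.** Consider the trigger of Theorem 2a) after time $2\tau$, and suppose that the current errors $e_1,\dots,e_N$ satisfy (10). For small $\epsilon$, the following hold.

a) There is a unique $\boldsymbol x^e\in\mathbb I^N$ such that $\boldsymbol r^e=B(\boldsymbol x^e-\mathbf 1x^*)$ satisfies $cr_i^e=e_i(x_i^e)$ for all $i$.

b) If no model has changed for a time of at least $\tau$, then $\|\boldsymbol r-\boldsymbol r^e\|_\infty=o(\theta)$.

c) Replace one error $e_i$ by another function satisfying (10), and denote the new equilibrium by $\hat{\boldsymbol x}^e,\hat{\boldsymbol r}^e$. Then
$$\|\hat{\boldsymbol x}^e-\boldsymbol x^e\|_\infty\le|\hat r_i^e-r_i^e|,\qquad|\hat r_j^e-r_j^e|\le\frac bc|\hat r_i^e-r_i^e|\quad(j\ne i).$$

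*Proof.* Write $\boldsymbol e(\boldsymbol x)=(e_i(x_i))_i$. By (4) and (10), the map $\boldsymbol x\mapsto\mathbf 1x^*+c^{-1}B^{-1}\boldsymbol e(\boldsymbol x)$ sends $\mathbb I^N$ into itself and has Lipschitz constant at most $b/c<1$ in the maximum norm. This proves a).

The funnel keeps $\boldsymbol x$ in $\mathbb I^N$, and $\boldsymbol d=\boldsymbol x-\boldsymbol x^e$ satisfies
$$\dot{\boldsymbol d}=-cB\boldsymbol d+\boldsymbol e(\boldsymbol x)-\boldsymbol e(\boldsymbol x^e)+\dot{\bar{\boldsymbol x}}+cB(\bar{\boldsymbol x}-\mathbf 1x^*).$$
Inspecting the coordinates of largest modulus bounds the upper Dini derivative of $\|\boldsymbol d\|_\infty$ by $-(c-b)\|\boldsymbol d\|_\infty+o(\theta)$. Since $e^{-c\tau/2}=o(\theta)$, statement b) follows.

For $j\neq i$, the equilibrium equations and (4) give
$$|\hat r_j^e-r_j^e|\le\frac bc\|\hat{\boldsymbol x}^e-\boldsymbol x^e\|_\infty\le\frac bc\|\hat{\boldsymbol r}^e-\boldsymbol r^e\|_\infty .$$
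As $b<c$, the last norm is attained at coordinate $i$. This proves c). ∎

*Proof of Theorem 2.* Both parts use the following construction. Take an almost surely finite stopping time $k_0$ and an $\mathcal F_{k_0}$-measurable point $z\in\mathbb I$. Set
$$Z_j=P_{k_0+j}(z)\,e^{(k_0+j)}(z)/\sigma,\qquad\xi_j=-w^{(k_0+j)}/\sigma .$$
From the first index that is not regular or has no next sample, continue instead by $Z_{j+1}=Z_j+\xi_{j+1}$.

Until then, Lemma 3 gives $P_{k_0+j}\ge(1+j)/2$. The moduli of the drift terms in (12) therefore sum to at most $C\eta\sqrt n\log n=o(\sqrt n)$. Thus Lemma 5 applies once we have a deterministic bound $|Z_0|=o(\sqrt n)$. On the $\mathcal F_{k_0}$-measurable event that $k_0$ is not regular or this bound fails, we use $Z_j=\xi_1+\dots+\xi_j$ instead.

*Part a).* The almost sure statements follow from Theorem 1 with $S=2m+1+KJ$.

Fix $\lambda>1$, put $\nu=K\lambda+1$, and consider outcomes in the event of Lemma 2. Call a turn *successful* if it reaches a quiet check after at most $\lambda n$ samples.

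Suppose all earlier turns were successful and the current turn has used at most $\lambda n$ samples. By induction over the events, every agent then has at most $3m+1+K\lambda n\le\nu n$ samples, and its index is regular. Indeed, no funnel event can intervene, since it would require a prediction error of at least $c\rho/4$, contrary to (10). Lemma 4 therefore applies at each check. In particular, a quiet check of agent $i$ implies $|r_i^e|\le\theta/3$.

Consider a turn of agent $i$ preceded only by successful turns, and let $k_0$ be its sample count before that turn. Let $z$ be the $i$-th coordinate of the equilibrium obtained by replacing $e_i$ with zero. (Set $z=x^*$ if the other models violate (10).) This point is $\mathcal F_{k_0}$-measurable and does not change when agent $i$ updates. Lemma 4c) gives $|x_i^e-z|\le|r_i^e|$, and hence
$$|e_i(z)|\ge(c-b)|r_i^e|. \tag{14}$$

We next bound $Z_0$. In the agent's first turn, (5) and (11) give $|Z_0|\le C\sqrt m\log n=o(\sqrt n)$. In a later turn, its model is unchanged since its last quiet check. So $|e_i|\le c\theta/3$ at some point of $\mathbb I$, and
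$$|Z_0|\le Cn(\theta+\rho b)=o(\sqrt n).$$

Suppose this turn is unsuccessful. As $J>\lambda n+1$ for small $\epsilon$, the check following its $j$-th sample fires for every $j\le\lambda n$. Lemma 4b) and (14) then give $|e^{(k_0+j)}(z)|>c\theta/8$. For $n<j\le\lambda n$, it follows that
$$|Z_j|>\frac{nc\theta}{16\sigma}\ge\frac1{16\sqrt n}.$$
By Lemma 5a), this has probability at most $34\lambda^{-1/4}+o(1)$. Thus, with probability at least $1-34KN\lambda^{-1/4}-o(1)$, the event of Lemma 2 holds and all turns succeed.

It remains to show that sampling then stops forever. Let $s_p$ be the value of $\|\boldsymbol r^e\|_\infty$ after $p$ rounds of $N$ turns. By (10), $s_0\le\rho$. A successful turn leaves the active coordinate of $\boldsymbol r^e$ at most $\theta/3$ in modulus. By Lemma 4c), it changes each other coordinate by at most $(b/c)(\|\boldsymbol r^e\|_\infty+\theta)$, with the norm evaluated before the turn.

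In particular, $\|\boldsymbol r^e\|_\infty+\theta$ at most doubles per turn. Every coordinate is active once per round, so
$$s_{p+1}\le\theta/3+N2^N(b/c)(s_p+\theta).$$
Since $(K-1)\alpha/6\ge1$, we have $b^K\rho=o(n^{-3/2})=o(\theta)$. Therefore $s_K\le\theta/3+o(\theta)$.

From the last quiet check on, Lemma 4b) and (4) give $\|\tilde{\boldsymbol x}\|_\infty<\theta/2$ as long as no model changes. Every threshold in (7) is at least $\theta/2$, so no further event occurs. Hence $\max_iM_i\le(K\lambda+1)n$. Taking $\lambda=(34KN/\delta)^4$ proves a).

*Part b).* Take $\nu=\lambda$, $k_0=k_c$ and $z=x^*$. On the event of Lemma 2, $|Z_0|\le C\sqrt m\log n=o(\sqrt n)$.

Suppose in addition that $M_i\le\lambda n$ and that $\epsilon$-average consensus holds. The final error $e_i$ satisfies (10), and the long-time average of $\dot{\tilde x}_i$ is zero. Averaging (3) and using (4) gives
$$|e_i(x^*)|\le c(2N-1)\epsilon+b\epsilon\le2cN\epsilon .$$
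The index $j=M_i-k_c$ lies in $[1,\lambda n]$, because (S2) takes a sample at time $2\tau$. By (5) and (8), for small $\epsilon$,
$$|Z_j|\le2\lambda n\cdot2cN^{3/2}\theta/\sigma\le5\lambda N^{3/2}/\sqrt n .$$
Lemma 5b) with $p=5\lambda N^{3/2}$ proves b). ∎

**Remark 4.** Theorem 2 is consistent with the usual $\epsilon^{-2}$ cost of estimating a Gaussian mean, because the stopping decision also uses exact state measurements. These are available in [1] as well. Other feedback laws, such as funnel control [7], exploit them without any regression. Our results concern what the fixed-gain controller (2) achieves through the choice of sampling times alone.

## V. Conclusion

The error floor and the failure probability in (1) can both be removed without changing the controller or the GP model. For interior initial states, a decentralized funnel trigger gives safety and any prescribed consensus accuracy almost surely. With Hölder continuous derivatives and a common clock, accuracy $\epsilon$ costs order $\epsilon^{-2/3}$ samples per agent in probability.

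The sample bound is asymptotic and its constants are not optimized. The lower bound covers only the class in Theorem 2b). Zeno behavior is excluded almost surely, but no deterministic minimum inter-event time or input bound is claimed.

## Appendix

**Lemma 5.** For each $n$, let
$$Z_{j+1}=Z_j+D_j+\gamma_j\xi_{j+1},$$
where all variables are adapted to a filtration and $\xi_{j+1}$ is standard normal and independent of its $j$-th $\sigma$-field. Suppose that $\sup_j|\gamma_j-1|=o(1)$ and $|Z_0|+\sum_j|D_j|=o(\sqrt n)$, with deterministic bounds. Fix $p>0$.

a) For $\lambda>1$,
$$\limsup_{n\to\infty}\Pr\{|Z_j|>p/\sqrt n\text{ for all }n<j\le\lambda n\}\le(2+2/p)\lambda^{-1/4}.$$

b) For $\lambda>0$ and an absolute constant $C_1$,
$$\limsup_{n\to\infty}\Pr\{|Z_j|\le p/\sqrt n\text{ for some }1\le j\le\lambda n\}\le C_1p\sqrt\lambda .$$

*Proof.* The argument is a discrete version of Tanaka's formula. Put $p_n=p/\sqrt n$ and $L=\lfloor\lambda n\rfloor$, and let $\varphi$ be the standard normal density. Let $Y=z+\gamma\xi$ with $\xi$ standard normal.

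For a), direct integration gives
$$\mathbb E|Y|-|z|=2\gamma\,\mathbb E(\xi-|z|/\gamma)_+\le2\gamma\varphi(z/\gamma),$$
$$\Pr\{|Y|\le p_n\}=\varphi(z/\gamma)\int_{-p_n/\gamma}^{p_n/\gamma}\cosh(uz/\gamma)\,e^{-u^2/2}\,du\ge\frac{2p_n}{\gamma}e^{-p_n^2/(2\gamma^2)}\varphi(z/\gamma).$$
For large $n$ and $\gamma$ close to one, it follows uniformly in $z$ that
$$\mathbb E|Y|-|z|\le(2/p_n)\Pr\{|Y|\le p_n\}.$$

Let $T$ be the first $j>n$ with $|Z_j|\le p_n$. Apply the last inequality conditionally on $\{T>j\}$ with $z=Z_j+D_j$, and sum over $n\le j<L$. This gives
$$\mathbb E|Z_{T\wedge L}|\le\mathbb E|Z_n|+o(\sqrt n)+\frac2{p_n}\Pr\{T\le L\}\le(1+2/p+o(1))\sqrt n .$$
Moreover, $(Z_L-\sum_{j\le L}\xi_j)/\sqrt n\to0$ in mean square, so
$$\Pr\{|Z_L|\le\lambda^{1/4}\sqrt n\}\le\lambda^{-1/4}+o(1).$$
Statement a) now follows from
$$\Pr\{T>L\}\le\Pr\{|Z_L|\le\lambda^{1/4}\sqrt n\}+\frac{\mathbb E|Z_{T\wedge L}|}{\lambda^{1/4}\sqrt n}.$$

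For b), let $F(z)=\sqrt{1+z^2}$. This function is convex and $1$-Lipschitz, with $F''(z)=(1+z^2)^{-3/2}$. Let $\gamma\in[1/2,2]$ and $p_n\le1$.

Keeping the nonnegative Taylor remainder only on $\{|\xi|\le1\}$ shows that $\mathbb EF(Y)-F(z)$ is at least a positive absolute constant times $F''(z)$. The density of $Y$ on $[-1,1]$ is at most an absolute constant times $F''(z)$. Therefore
$$\Pr\{|Y|\le p_n\}\le C_1p_n\big(\mathbb EF(Y)-F(z)\big).$$
Applying this conditionally and summing gives
$$\sum_{j=1}^L\Pr\{|Z_j|\le p_n\}\le C_1p_n\big(\mathbb EF(Z_L)+o(\sqrt n)\big)\le C_1p\sqrt\lambda+o(1).\qquad∎$$
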